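\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Int}{\operatorname{int}}

\begin{document}

\title[Upper bound theorems for ReLU networks]{Upper bound theorems for the local and global topological complexity of ReLU neural network functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much topology a generic ReLU neural network function $F:\R^n\to\R$ can concentrate in a single flat component. We show that these components are manifolds with corners and compute their local $H$--complexity, in the sense of Grigsby-Lindsey-Masden, by a formula of Morse-Bott type. For one hidden layer of width $m>n$ this complexity is at most $\binom{(m-1)/2}{n/2}$, and the bound is attained whenever both entries are integers. For wide networks of any fixed depth we find the order of the maximum, and its leading constant when $n$ is even. We also find the maximal global $H$--complexity asymptotically, in every dimension and every homological degree.
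\end{abstract}

\maketitle

\section{Introduction}

A feedforward ReLU neural network computes a piecewise linear (PL) function $F:\R^n\to\R$, and one can measure the complexity of $F$ by recording how the homology of the sublevel set $F_{\le t}$ changes with $t$. Grigsby, Lindsey and Masden \cite{GLM} proved that changes occur only at the levels of the \emph{flat} cells, the cells of the canonical polyhedral complex on which $F$ is constant. Call a connected component $K$ of the union of the flat cells a \emph{flat component}. If $F(K)=\{t\}$, they define the \emph{local $H$--complexities} of $K$ by
\[
\lambda_i(K):=\operatorname{rank}H_i(F_{\le t},F_{\le t}\setminus K),\qquad \lambda(K):=\sum_i\lambda_i(K).
\]
Summing over $K$ gives numbers $\lambda_i(F)$ and the \emph{global $H$--complexity} $\lambda(F)$.

A generic smooth function is Morse, so each of its critical points has local complexity $1$. ReLU networks behave differently. It is shown in \cite{GLM} that they fail to be PL Morse with positive probability, and that a network on $\R^2$ with $2c+2$ hidden neurons can have a flat polygon of local $H$--complexity $c$. This raises a question with no smooth counterpart:

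\medskip
\emph{How much topology can a generic network of a given architecture concentrate in one flat component?}
\medskip

Here \emph{generic} refers to three explicit conditions that hold for almost all parameters (Definition \ref{d:generic}). To answer the question we first describe the flat components. Generic networks turn out to be Morse-Bott, provided that critical manifolds are allowed to have corners.

\begin{theorem}\label{t:bott}
Every flat component $K$ of a generic ReLU network is a PL manifold with corners. Let $d$ be its dimension, $t$ its level, and $\partial_+K$ the union of the closed boundary faces across which $F$ increases. Then either $\lambda(K)=0$, or there is an index $0\le\kappa\le n-d$ such that, for all $i$,
\begin{equation}\label{e:bott}
H_i(F_{\le t},F_{\le t}\setminus K)\cong H_c^{d+\kappa-i}(K\setminus\partial_+K).
\end{equation}
\end{theorem}

For one hidden layer, this reduces our question to an extremal problem about simple polytopes with two-colored facets. Binomial coefficients with non-integer entries are defined by the Gamma function.

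\begin{theorem}\label{t:shallow}
For $m>n$, let $\Lambda(n,m)$ be the largest local $H$--complexity of a flat component of a generic network of architecture $(n,m;1)$. Then
\[
\Lambda(n,m)\le\binom{(m-1)/2}{n/2},
\]
with equality whenever $n$ is even and $m$ is odd. Moreover, $\Lambda(3,m)=\lfloor(2m-5)/3\rfloor$ for $m\ge5$.
\end{theorem}

In particular $\Lambda(2,2c+1)=c$, so the polygon of \cite{GLM} is one neuron away from being extremal.

We turn to architectures $(n,n_1,\dots,n_\ell;1)$ of arbitrary depth. Throughout, write
\[
m:=n_\ell,\qquad \Pi:=\prod_{i<\ell}\frac{n_i^{\,n}}{n!}.
\]
In asymptotic statements $n$ and $\ell\ge1$ are fixed, and the widths tend to infinity at arbitrary relative rates.

\begin{theorem}\label{t:local}
Let $n\ge2$. The largest local $H$--complexity of a flat component of a generic network of architecture $(n,n_1,\dots,n_\ell;1)$ is $\Theta(\Pi\,m^{\lfloor n/2\rfloor})$. If $n$ is even, it is
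\[
(1+o(1))\,\Pi\,\frac{(m/2)^{n/2}}{(n/2)!}.
\]
\end{theorem}

\begin{theorem}\label{t:global}
Let $n\ge1$ and $0\le i\le n$. The largest value of $\lambda_i(F)$ over generic networks of architecture $(n,n_1,\dots,n_\ell;1)$ is
\[
(1+o(1))\,2^{-n}\binom ni\,\Pi\,\frac{m^n}{n!}.
\]
One network attains these asymptotics for all $i$ at once. Hence the largest global $H$--complexity is $(1+o(1))\prod_{j\le\ell}n_j^{\,n}/n!$.
\end{theorem}

Thus confining the topology to a single flat component halves the exponent of the last hidden layer and leaves the exponents of the other layers unchanged. Each of our lower bounds holds for all generic networks in a nonempty open set of parameters. We do not determine the leading constant in Theorem \ref{t:local} for odd $n$, except when $n=3$ and $\ell=1$.

Several earlier works are close to ours. Masden \cite{Masden} proved that the canonical polyhedral complex is generically dual to a cubical complex, and Brooks and Masden \cite{BM} used this structure to decide when a vertex is PL critical. Theorem \ref{t:bott} extends that picture from vertices to flat components of any dimension. Ergen and Grillo \cite{EG} bounded the Betti numbers of a single sublevel set from above and below, with different exponents. Like them, we use the idea of folding the input space, from \cite{MPCB}. Coordinatewise folding loses a constant factor in each layer, so we fold along a cyclic hyperplane arrangement instead.

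On the combinatorial side, Bj\"orner and Kalai \cite{BK} characterized the Betti numbers of simplicial complexes with a given number of vertices (see also \cite{DY}). We combine a consequence of their work with Alexander duality. Two-colorings of triangulated $3$--manifolds, including boundaries of cyclic $4$--polytopes, were studied by Spreer \cite{Spreer}. Lefschetz-type bounds for individual Betti numbers of induced subcomplexes of spheres appear in \cite[Sec.~D.5]{Links}, and Edelsbrunner and Pach \cite{EP} found the maximal order of the Betti numbers of \v Cech complexes.

\tableofcontents

\section{Preliminaries}

\subsection{Generic ReLU networks}

Write $z^+=\max\{z,0\}$. Each hidden neuron $\alpha$ has a pre-activation, or \emph{node map}, $z_\alpha:\R^n\to\R$. If $z_1,\dots,z_m$ are the node maps of the last hidden layer, then
\[
F=a\cdot h+b,\qquad h:=(z_1^+,\dots,z_m^+),
\]
with $a\in\R^m$ and $b\in\R$. The \emph{cells} of the canonical polyhedral complex \cite{GL,Masden} are the nonempty sets obtained by prescribing the sign, in $\{-,0,+\}$, of every node map. Our cells are therefore relatively open. They are convex, and $F$ and all node maps are affine on their closures.

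For a cell $C$, let $Z(C)$ be the set of neurons vanishing on $C$. Let $z^C_\alpha$ be the affine function obtained from $z_\alpha$ by replacing ReLU by the identity at the neurons that are positive on $C$, and by zero at all others.

\begin{definition}\label{d:generic}
A network is \emph{generic} if:
\begin{enumerate}
\item[(G1)] for each cell $C$, the gradients of the $z_\alpha^C$, $\alpha\in Z(C)$, are linearly independent;
\item[(G2)] $h$ is constant on each flat component, and no $a_j$ is zero;
\item[(G3)] any set of at most $n$ weight vectors of the first layer is linearly independent.
\end{enumerate}
\end{definition}

This differs from the use of the word in \cite{GL,GLM}. Versions of (G1) appear in \cite{HR,Masden}.

\begin{lemma}
For each architecture, almost every network is generic.
\end{lemma}

\begin{proof}
Fix the weights and a sign vector, with zero set $Z$. These determine the gradients in (G1). The bias of $\alpha\in Z$ enters $z_\alpha^C$ additively and does not enter the other $z^C_\beta$. If the gradients are dependent, the existence of a common zero therefore imposes a nontrivial affine equation on the biases. This proves that (G1) holds almost everywhere.

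The cells and $h$ do not depend on $a$. In each cell on which $h$ is nonconstant, choose $x,x'$ with $h(x)\ne h(x')$. If $a$ is orthogonal to none of the vectors $h(x)-h(x')$, then $h$ is constant on every flat cell, and by continuity on every flat component. The remaining conditions exclude proper algebraic sets.
\end{proof}

\subsection{Polyhedra and cohomology with compact supports}

An $n$--dimensional polyhedron is \emph{simple} if the facets through any of its points have linearly independent normals. The combinatorial type of a simple polytope is unchanged by small perturbations of its facets. We use two standard counts. First, $w$ affine functions on $\R^e$ have $O(w^e)$ sign vectors, and the complement of $w$ hyperplanes has at most $\sum_{j\le e}\binom wj$ components. Second, by McMullen's Upper Bound Theorem \cite{McMullen}, an $e$--dimensional polyhedron with at most $w$ facets has $O(w^{\lfloor e/2\rfloor})$ faces.

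All homology and cohomology groups have rational coefficients. Put $b_c(X)=\dim H^*_c(X)$. The long exact sequence of a closed subset $A\subseteq X$ gives $b_c(X)\le b_c(A)+b_c(X\setminus A)$. In particular, if $X$ is a locally closed union of cells, then $b_c(X)$ is at most their number.

\begin{lemma}\label{l:restrict}
Let $X$ be a locally closed union of open faces of a polyhedron, and let $O$ be a convex open set meeting each of them. Then $H_c^*(X\cap O)\cong H_c^*(X)$.
\end{lemma}

\begin{proof}
Extension by zero is an isomorphism when $X$ is a single open face. Induct on the number of faces, using the five lemma.
\end{proof}

We also use Poincar\'e duality in the following form \cite[Sec.~VIII.7]{Dold}: if $A$ is a closed, locally polyhedral subset of an oriented $e$--manifold $M$ without boundary, then $H_i(M,M\setminus A)\cong H_c^{e-i}(A)$.

\section{Flat components of generic networks are manifolds with corners}

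In this section $F$ is generic. We find coordinates in which $F$ is a sum of functions of one variable, and use them to prove Theorem \ref{t:bott}.

For a cell $C$, let $U_C$ be the open set on which every neuron outside $Z(C)$ has the same sign as on $C$. It is a union of cells.

\begin{lemma}\label{l:chart}
Let $C$ be a cell and $Z=Z(C)$. There is a linear map $\pi:\R^n\to\R^{n-|Z|}$ such that $(\pi,(z_\alpha)_{\alpha\in Z})$ is a PL chart on $U_C$. If $C$ is flat at level $t$, then on $U_C$
\begin{equation}\label{e:normal}
F=t+\sum_{\alpha\in Z}f_\alpha(z_\alpha),
\end{equation}
where each $f_\alpha:\R\to\R$ vanishes at $0$ and is linear on either side of $0$.
\end{lemma}

\begin{proof}
By (G1), we can choose $\pi$ so that $(\pi,(z^C_\alpha)_{\alpha\in Z})$ is an affine isomorphism. On $U_C$ the neurons outside $Z$ act linearly. Hence
\[
z_\alpha=z_\alpha^C+\sum_\beta c_{\alpha\beta}z_\beta^+,
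\]
where $\beta$ runs over the elements of $Z$ in layers before that of $\alpha$. This triangular system defines a PL homeomorphism of $\R^Z$, which gives the chart. Likewise, $F$ is an affine function plus a linear combination of the $z^+_\beta$, $\beta\in Z$. In the chart it is therefore an affine function of $\pi$ plus a linear combination of the $z_\beta$ and $z_\beta^+$. If $C$ is flat, the function of $\pi$ is constant.
\end{proof}

In the chart, the cells in $U_C$ are given by the signs of the coordinates $z_\alpha$. Every choice of signs occurs, and each of these cells has $C$ in its closure. In particular, the closure of every $n$--cell is a simple polyhedron.

Suppose that $C$ lies in a flat component $K$. By \eqref{e:normal}, a cell in $U_C$ is flat exactly when every $f_\alpha(z_\alpha)$ vanishes on it. Thus
\begin{equation}\label{e:K}
K\cap U_C=\{x\in U_C: f_\alpha(z_\alpha(x))=0\text{ for all }\alpha\in Z\}.
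\end{equation}

\begin{definition}
A neuron $\alpha\in Z$ is \emph{normal} if $f_\alpha$ vanishes only at $0$. A normal neuron is \emph{rising} if $f_\alpha\ge0$, \emph{falling} if $f_\alpha\le0$, and \emph{monotone} otherwise. If the zero set of $f_\alpha$ is a half-line, then $\alpha$ is a \emph{positive} or \emph{negative wall}, according to the sign of $f_\alpha$ on the other half-line. Let $\partial_+K$ be the union of the cells of $K$ that have a positive wall, and put $K^\circ:=K\setminus\partial_+K$.
\end{definition}

If $C'\subseteq U_C$ is another flat cell, then $U_{C'}\subseteq U_C$, and formula \eqref{e:normal} for $C'$ is obtained from that for $C$ by deleting the terms indexed by $Z(C)\setminus Z(C')$. None of these neurons is normal. It follows that $\partial_+K$ is closed, and that the normal neurons and their types are the same at all cells of $K$.

\begin{proof}[Proof of Theorem \ref{t:bott}]
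By \eqref{e:K}, $K$ is locally a product of lines and half-lines, and its codimension is the number of normal neurons. We show that $\lambda(K)=0$ if some normal neuron is monotone, and that otherwise \eqref{e:bott} holds with $\kappa$ the number of falling neurons.

Let $U=\bigcup_{C\subseteq K}U_C$ and $X=F_{\le t}\cap U$. By excision, it suffices to compute $H_*(X,X\setminus K)$. Let $\Sigma\subseteq U$ be the common zero set of the rising neurons. By Lemma \ref{l:chart}, $\Sigma$ is obtained from $U$ by passing repeatedly to two-sided locally flat hypersurfaces, so it is an orientable manifold. Let $Y$ be the union of the cells contained in $X$. By \eqref{e:normal},
\[
Y\cap U_C=\{x\in U_C:f_\alpha(z_\alpha(x))\le0\text{ for all }\alpha\in Z(C)\}.
\]
Hence $Y\subseteq\Sigma$. Let $M$ be the interior of $Y$ in $\Sigma$. We claim that inclusion induces an isomorphism
\begin{equation}\label{e:claim}
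H_*(M,M\setminus K)\cong H_*(X,X\setminus K).
\end{equation}

Let $K_j$ be the $j$--skeleton of $K$. By the five lemma, it is enough to compare the pairs $(M\setminus K_{j-1},M\setminus K_j)$ and $(X\setminus K_{j-1},X\setminus K_j)$. The $j$--cells of $K$ are disjoint closed subsets of $X\setminus K_{j-1}$. By excision, the map on homology is thus the direct sum, over these cells $C$, of the maps induced by
\[
\pi(C)\times(M_0,M_0\setminus\{0\})\hookrightarrow\pi(C)\times(X_0,X_0\setminus\{0\}).
\]
Here $X_0=\{\sum f_\alpha\le0\}\subseteq\R^{Z(C)}$, and $M_0$ is the relative interior of the convex cone $Y_0=\prod\{f_\alpha\le0\}$. Both $X_0$ and $M_0$ are contractible, so we need only compare the punctured sets.

Shrinking to zero the coordinates with $f_\alpha(z_\alpha)>0$ deformation retracts $X_0\setminus\{0\}$ onto $Y_0\setminus\{0\}$. The origin is avoided because a point of $X_0$ with a positive term also has a negative term. If $Y_0$ is a linear subspace, then $M_0=Y_0$. If not, then $0\notin M_0$, and both $M_0$ and $Y_0\setminus\{0\}$ are contractible. This proves \eqref{e:claim}.

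If some normal neuron is monotone, then $M\cap K=\emptyset$ and the groups in \eqref{e:claim} vanish. Otherwise $M\cap K=K^\circ$ and $\dim M=d+\kappa$, and \eqref{e:bott} follows from Poincar\'e duality.
\end{proof}

In all cases $\lambda(K)\le b_c(K^\circ)$. If $K$ is a single vertex, then $\lambda_i(K)=1$ when $i$ of its neurons are falling and the other $n-i$ are rising, and $\lambda_i(K)=0$ otherwise. In the first case we call $K$ a \emph{critical vertex of index $i$}.

\section{Local $H$--complexity with one hidden layer}\label{s:shallow}

Here we prove Theorem \ref{t:shallow}. Its main ingredient is a bound for polytopes, which we will use again for deep networks.

\subsection{Signed polytopes}

A \emph{signed polytope} is a simple polytope $Q$ whose facets are labeled positive or negative. Let $Q^\circ$ be the complement in $Q$ of the closed positive facets. Let $\Delta_+$ and $\Delta_-$ be the nerves of the positive and of the negative facets. We write $\tilde b_i$ for reduced Betti numbers.

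The next lemma follows from \cite{BK} and the LYM inequality. We give a short direct proof.

\begin{lemma}\label{l:lym}
A simplicial complex with $s\ge1$ vertices has $\tilde b_{i-1}=0$ unless $1\le i\le s-1$, and
\[
\sum_{i=1}^{s-1}\tilde b_{i-1}\Big/\binom{s-1}{i}\le1.
\]
\end{lemma}

\begin{proof}
The first statement is clear. Let $c_i$ be the number of faces with $i$ vertices, and $\rho_i$ the rank of the augmented boundary map on their span. The faces containing a fixed vertex have independent boundaries, so averaging over the vertex gives $\rho_i\ge ic_i/s$. Hence
\[
\tilde b_{i-1}=c_i-\rho_i-\rho_{i+1}\le\frac{s-i}{i}\rho_i-\rho_{i+1}.
\]
With $x_i=\rho_i/\binom{s-1}{i-1}$, this reads $\tilde b_{i-1}/\binom{s-1}i\le x_i-x_{i+1}$. Sum over $i$ and use $x_1=1$.
\end{proof}

\begin{lemma}\label{l:gamma}
On the quadrant $x,y\ge0$, the function $g(x,y)=\binom{x+y}{x}$ is nondecreasing in each variable and log-concave along lines of negative slope. Its minimum on any segment is therefore attained at an endpoint.
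\end{lemma}

\begin{proof}
The function $\psi=(\log\Gamma)'$ is increasing, which gives the monotonicity. The second derivative of $\log g$ in a direction $(u,v)$ is
\[
(u+v)^2\psi'(x+y+1)-u^2\psi'(x+1)-v^2\psi'(y+1).
\]
This is negative if $uv<0$, since $\psi'$ is positive and decreasing. Along all other directions $g$ is monotone.
\end{proof}

\begin{proposition}\label{p:polytope}
Let $Q$ be a signed $n$--polytope with at most $N$ facets, where $N\ge n+2$. Then
\[
\beta_i:=\dim H_c^{n-i}(Q^\circ)=\tilde b_{n-i-1}(\Delta_+)=\tilde b_{i-1}(\Delta_-),
\]
and
\[
b_c(Q^\circ)\le\binom{N/2-1}{n/2}.
\]
\end{proposition}

\begin{proof}
If $Q_+$ is the union of the positive facets, then $H_c^{n-i}(Q^\circ)=H^{n-i}(Q,Q_+)\cong\tilde H^{n-i-1}(Q_+)$, and $Q_+\simeq\Delta_+$ by the nerve theorem. The complexes $\Delta_\pm$ are complementary induced subcomplexes of the boundary of the dual simplicial polytope. Alexander duality in this $(n-1)$--sphere gives the second equality.

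Put $\beta=\sum\beta_i$. If all facets have the same sign, then $\beta=1$ and the bound holds. Otherwise, let there be $\sigma+1$ negative and $\tau+1$ positive facets, and assume $\beta>0$. If $\beta_i>0$, then $0\le i\le\sigma$ and $0\le n-i\le\tau$. Summing over these $i$, Lemma \ref{l:lym} gives
\[
\sum_i\frac{\beta_i}{g(i,\sigma-i)}\le1,\qquad\sum_i\frac{\beta_i}{g(n-i,\tau-n+i)}\le1.
\]
By Lemma \ref{l:gamma}, the reciprocal of each denominator is a convex function of $i$. Let $\mu=\sum i\beta_i/\beta$. Jensen's inequality yields
\[
\beta\le\min\{g(\mu,\sigma-\mu),\ g(n-\mu,\tau-n+\mu)\}.
\]
The midpoint of these two arguments is $(n/2,(\sigma+\tau-n)/2)$, and $\sigma+\tau\le N-2$. So Lemma \ref{l:gamma} gives $\beta\le g(n/2,(N-2-n)/2)$, as claimed.
\end{proof}

\begin{lemma}\label{l:cyclic}
For $r\ge k\ge1$ there is a signed $2k$--polytope with $2r+2$ facets, each of whose vertices lies on exactly $k$ negative facets, and for which $\tilde b_{k-1}(\Delta_-)=\binom rk$.
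\end{lemma}

\begin{proof}
Take the dual of the cyclic polytope with vertices $1,\dots,2r+2$, and declare the odd facets negative. By Gale's evenness condition \cite[Thm.~0.7]{Ziegler}, the sets of facets that meet in a vertex are the unions of $k$ disjoint cyclically consecutive pairs. Each such set contains exactly $k$ odd numbers, and any $k$ odd numbers occur. So $\Delta_-$ is the $(k-1)$--skeleton of an $r$--simplex.
\end{proof}

\subsection{Proof of Theorem \ref{t:shallow}}

Let $K$ be a flat component of a generic network of architecture $(n,m;1)$. If $K$ is a point, then $\lambda(K)\le1$. Otherwise $K$ contains a cell $C$ of positive dimension. A neuron that is positive on $C$ would be constant on $C$ by (G2). Its weight vector would then be a combination of at most $n-1$ others, contrary to (G3). So $h=0$ on $K$, and $K$ is the polyhedron $\{z_1\le0,\dots,z_m\le0\}$. It is simple and $n$--dimensional by (G1), and contains no line by (G3). The facet $z_j=0$ is a wall with the sign of $a_j$.

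If $K$ is bounded, put $Q=K$. If not, let $Q$ be a bounded intersection of $K$ with a half-space whose interior contains all vertices of $K$, and declare the new facet positive. Then $Q$ is a signed polytope with at most $m+1$ facets, and $\lambda(K)=b_c(Q^\circ)$ by Theorem \ref{t:bott} and Lemma \ref{l:restrict}. Proposition \ref{p:polytope} gives the upper bound.

Conversely, let $Q$ be a signed $n$--polytope with $m+1$ facets, at least one of them positive. A projective transformation sending that facet to infinity takes the rest of $Q$ to a polyhedron $\{z_1\le0,\dots,z_m\le0\}$. Consider $\sum\pm z_j^+$, with signs given by the labels. For every nearby generic network, $h^{-1}(0)$ is a flat component that comes from a small perturbation of $Q$. Its local $H$--complexity is therefore $b_c(Q^\circ)$. Lemma \ref{l:cyclic} now gives equality for $n=2k$ and $m=2r+1$.

Finally, let $n=3$ and $m\ge5$. We may assume that both signs occur. Suppose $\Delta_+$ and $\Delta_-$ have $c$ components in total, so that $b_c(Q^\circ)=c-2$. We may assume $c\ge3$. The circles separating positive from negative facets cut the sphere $\partial Q$ into $c$ pieces, whose adjacency graph is a tree. Consider a piece with $v$ facets and $e$ boundary circles. If $e=1$, then $v\ge(e+1)/2$. If $e\ge2$, its nerve has first Betti number $e-1$, and its $1$--skeleton is a connected planar graph on $v\ge3$ vertices. Thus $e-1\le2v-5$, that is, $v\ge(e+4)/2$. Some piece has $e\ge2$, and $\sum e=2(c-1)$. Summing gives $m+1\ge(3c+1)/2$, so $c-2\le(2m-5)/3$.

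For equality, let $s=\lfloor(2m-2)/3\rfloor$. A simple $3$--polytope with $m+1-s\ge4$ positive facets has $2(m+1-s)-4\ge s$ vertices. Truncating $s$ of them by disjoint negative facets gives $b_c(Q^\circ)=s-1$. \qed

\section{Upper bounds for deep networks}

We now prove the upper bounds in Theorems \ref{t:local} and \ref{t:global}. Let $F$ be generic, and let $\mathcal D$ be the complex defined by the first $\ell-1$ hidden layers. Call its $n$--cells \emph{regions}. Counting layer by layer, $\mathcal D$ has $O(\Pi)$ cells and at most $(1+o(1))\Pi$ regions. On a cell $R$ of $\mathcal D$ the node maps $z_1,\dots,z_m$ are affine. We use the same letters for their extensions to the affine hull of $R$.

\subsection{Local $H$--complexity}

Let $K$ be a flat component. By (G2), $h$ takes a constant value $y$ on $K$. For a cell $R$ of $\mathcal D$ that meets $K$, put
\[
P_R=\{x\in\operatorname{aff}R:\ z_j(x)=y_j\text{ if }y_j>0,\ \ z_j(x)\le0\text{ if }y_j=0\}.
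\]
Distinct cells of $K$ in $R$ lie in distinct open faces of $P_R$. By the Upper Bound Theorem,
\begin{equation}\label{e:crude}
b_c(K^\circ\cap R)=O\big(m^{\lfloor\dim P_R/2\rfloor}\big).
\end{equation}
Since $\lambda(K)\le\sum_Rb_c(K^\circ\cap R)$, we obtain $\lambda(K)=O(\Pi\,m^{\lfloor n/2\rfloor})$.

Now let $n=2k$. The cells $R$ with $\dim P_R<n$ contribute $O(\Pi\,m^{k-1})$ in total. Suppose $\dim P_R=n$. Then $R$ is a region and the equations defining $P_R$ hold identically. So $P_R\cap R$ is a convex union of flat cells, and it equals $K\cap R$. By Lemma \ref{l:chart}, its closure $P$ is the closure of an $n$--cell, hence a simple polyhedron. It has at most $m+f(R)$ facets, where $f(R)$ is the number of facets of $R$. The set $K^\circ\cap R$ is obtained from $P$ by deleting the facets in $\partial R$ and the facets $z_j=0$ with $a_j>0$.

Intersect $P$ with a large simplex in general position, and declare the deleted facets and the new facets positive. Lemma \ref{l:restrict} and Proposition \ref{p:polytope} give
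\[
b_c(K^\circ\cap R)\le\frac1{k!}\Big(\frac{m+f(R)+n+1}2\Big)^k.
\]
The regions with $f(R)\le\sqrt m$ therefore contribute at most $(1+o(1))\Pi\,(m/2)^k/k!$. Each $(n-1)$--cell of $\mathcal D$ bounds two regions, so $\sum_Rf(R)=O(\Pi)$. Hence only $O(\Pi/\sqrt m)$ regions remain, and by \eqref{e:crude} they contribute $o(\Pi\,m^k)$. This proves the upper bounds in Theorem \ref{t:local}. \qed

\subsection{Global $H$--complexity}

We first show that only critical vertices inside regions matter. There are $O(\Pi\,m^{n-1})$ cells not contained in a region. Let $C$ be a flat cell of positive dimension in a region $R$. It is open in the affine space $\{z_j=0:j\in Z(C)\}$. By (G2), every $z_j$ that is nonconstant on this space is negative on $C$. So $C$ is determined by $R$ and $Z(C)$, and since $|Z(C)|<n$ there are $O(\Pi\,m^{n-1})$ such cells. Every vertex of a flat component of positive dimension is an endpoint of a flat edge. As $\lambda(K)$ is at most the number of cells in $K$, all flat components other than single vertices in regions contribute $O(\Pi\,m^{n-1})$ to $\lambda(F)$.

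Let $q$ be the number of $j$ with $a_j<0$. Let $v$ be a critical vertex of index $i$ in a region $R$. Near $v$, $F$ is an affine function plus $\sum_{j\in Z(v)}a_jz_j^+$. The set $I$ of falling neurons is therefore $\{j\in Z(v):a_j<0\}$. Moreover, $v$ is a strict local minimum of $F$ on the $(n-i)$--dimensional convex set $R\cap\{z_j=0:j\in I\}$.

The other neurons with $a_j<0$ do not vanish at $v$, and they cut this set into at most $\sum_{j\le n-i}\binom qj$ open convex pieces. On each piece $F$ is convex, so it has at most one strict local minimum. Hence the number of critical vertices of index $i$ in $R$ is at most
\[
\binom qi\sum_{j\le n-i}\binom qj\le\frac{q^n}{i!\,(n-i)!}+O(m^{n-1}).
\]
Applying this to $-F$ gives the same bound with $m-q$ in place of $q$. One of $q$ and $m-q$ is at most $m/2$. Summing over the regions proves the upper bound in Theorem \ref{t:global}. \qed

\section{The upper bounds are asymptotically attained}

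It remains to construct networks that match these bounds. The constructions rest on an alternating sum of neurons that telescopes, as in Euler-Boole summation.

Identify $x\in\R^n$ with the monic polynomial $p(u)=u^n+x_1u^{n-1}+\dots+x_n$. Let $W=\{x_1>1\}$ and $e=(2,0,\dots,0)\in W$. Fix a closed cube $B$ whose interior contains every $p$ with all of its roots in $[-3,1]$. In particular, $0,e\in\Int B$.

\subsection{An alternating sum on the cyclic arrangement}

Let $N$ be large, and put $\delta=1/N$, $u_j=j\delta$ and $v_j=(j+\frac12)\delta$. Each $p(u_j)$ is an affine function of $x$. For $J=(j_1<\dots<j_n)$ in $\{1,\dots,N-1\}$, let $C_J$ be the set of $p$ with one root in each interval $(u_{j_c},u_{j_c+1})$. This is a chamber of the arrangement of hyperplanes $p(u_j)=0$, $1\le j\le N$.

On polynomials of degree less than $2n$, the operator $f\mapsto\frac12\big(f(u-\frac\delta2)+f(u+\frac\delta2)\big)$ has an inverse $E=\mathrm{Id}+O(\delta^2)$.

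\begin{lemma}\label{l:sum}
There is a network $S=(S_0,\dots,S_{n-1}):\R^n\to\R^n$ with one hidden layer of width $N+n$ such that, for all $J$ and $p\in C_J$,
\begin{equation}\label{e:sum}
S_s(p)=\sum_{c=1}^n(-1)^{j_c+n-c+1}\,E(u^sp)(v_{j_c}).
\end{equation}
\end{lemma}

\begin{proof}
Let $f=u^sp$, and let $\epsilon_j$ be $1$ if $p(u_j)>0$ and $0$ otherwise. Since $2f(u_j)=Ef(v_{j-1})+Ef(v_j)$,
\begin{multline*}
2\sum_{j=1}^N(-1)^ju_j^s\,p(u_j)^+=\sum_{j=1}^{N-1}(-1)^j(\epsilon_j-\epsilon_{j+1})Ef(v_j)\\
+(-1)^N\epsilon_NEf(v_N)-\epsilon_1Ef(v_0).
\end{multline*}
On $C_J$, the sum on the right is the one in \eqref{e:sum}. The numbers $\epsilon_1$ and $\epsilon_N$ are the same on all $C_J$, so the last two terms are a fixed affine function of $p$. Define $S_s$ by subtracting this function from the left side. On $B$ this can be done with $n$ further neurons $(x_i+\rho)^+$, where $\rho$ is so large that they are positive on $B$.
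\end{proof}

Fix $\eta>0$. Call $J$ \emph{separated} if $0,u_{j_1},\dots,u_{j_n},1$ are pairwise at least $\eta$ apart. For large $N$, all but a fraction $O(\eta)$ of the $J$ are separated. Below, implied constants may depend on $n$ and $\eta$. The counts in the next two propositions follow by letting $N\to\infty$ and then $\eta\to0$.

\begin{proposition}\label{p:critical}
For each $i$, the function $S_0$ has at least $(1-o(1))2^{-n}\binom niN^n/n!$ vertices in $\Int B$ at which exactly $n$ neurons vanish, with independent gradients, $i$ of them falling and the others rising.
\end{proposition}

\begin{proof}
Let $J$ be separated. At $\prod_c(u-u_{j_c})$ the vanishing node maps are $z_c=p(u_{j_c})$, and they are affine coordinates. The adjacent chambers are the $C_{J'}$ with $j_c'\in\{j_c-1,j_c\}$, the two values of $j'_c$ corresponding to the two signs of $z_c$.

The direction of the $z_c$--axis is the Lagrange polynomial $q_c$ of degree $n-1$ that is $1$ at $u_{j_c}$ and $0$ at the other $u_{j_b}$. Its coefficients are $O(1)$. By \eqref{e:sum}, the derivative of $S_0$ in this direction on $C_{J'}$ is
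\[
\sum_b(-1)^{j_b'+n-b+1}Eq_c(v_{j_b'})=(-1)^{j_c'+n-c+1}+O(\delta).
\]
The slopes on the two sides of $z_c=0$ thus have opposite signs. The output weight of this neuron is $2(-1)^{j_c}$, so it is falling if $j_c$ is odd and rising if $j_c$ is even. The proportion of $J$ with exactly $i$ odd entries tends to $2^{-n}\binom ni$.
\end{proof}

\subsection{Folding with anchored sheets}

Folding produces many copies of whatever the last hidden layer does on $B$. For Theorem \ref{t:local} these copies must also lie in one flat component, and the paths in the next definition will connect them.

\begin{definition}
A \emph{sheet} of a network $G:\R^n\to\R^n$ is a polytope $D\subseteq B$ on which no node map has a zero, and which $G$ maps affinely and bijectively onto $B$. An \emph{anchor} of $D$ is a path in $B\cap G^{-1}(W)$ from $(G|_D)^{-1}(e)$ to $e$.
\end{definition}

\begin{proposition}\label{p:fold}
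Let $A\subset W$ be compact. There is a network $G:\R^n\to\R^n$ with one hidden layer of width $w$ that satisfies $G(A)\subset W$ and has $(1-o(1))w^n/n!$ disjoint sheets, the error being independent of $A$. If $n\ge2$, all these sheets have anchors.
\end{proposition}

\begin{proof}
Put $T=\lfloor N^{1/4}\rfloor$ and $\theta(z)=(z+\delta^2)^+-2z^++(z-\delta^2)^+$. The function
\[
\varphi(p)=(x_1-1)^++\sum_{1\le j\le N,\ T\mid j}\theta(p(u_j))
\]
is nonnegative. It is positive on $W$ and on the hyperplanes $p(u_j)=0$ with $T\mid j$. For $L>0$ to be chosen last, let
\[
G=e+\delta^{-3/2}S+(L\varphi,0,\dots,0).
\]
This uses $N+O(N/T)$ neurons, so we can take $N=(1-o(1))w$. Any unused neurons are given the constant node map $-1$.

Let $J$ be separated and $p_J=\prod_c(u-v_{j_c})$. Let $S_J$ be the affine map defined by \eqref{e:sum}. In the coordinates $p(v_{j_c})$, its linear part is a Vandermonde matrix with signed columns, up to an error $O(\delta^2)$. The inverse of the linear part is therefore $O(1)$. Also $S_J(p_J)=O(\delta^2)$. Hence
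\[
D_J:=(e+\delta^{-3/2}S_J)^{-1}(B)
\]
contains $p_J$ and has diameter $O(\delta^{3/2})$. All the numbers $|p_J(u_j)|$ exceed a constant multiple of $\delta$, and $x_1\le0$ at $p_J$. So for large $N$ we have $D_J\subset C_J$, no node map has a zero on $D_J$, and $\varphi=0$ there. Thus the $D_J$ are disjoint sheets.

Now let $n\ge2$. Define a triangle wave by $\omega(\xi)=(-1)^j(\xi-v_j)$ on $[u_j,u_{j+1}]$, so that $|\omega|\le\delta/2$. If $p$ lies in the closure of some $C_{J'}$ and has roots $\xi_1\le\dots\le\xi_n$, then \eqref{e:sum} and Taylor's theorem give
\begin{equation}\label{e:wave}
S_0(p)=\sum_c|p'(\xi_c)|\,\omega(\xi_c)+O(\delta^2).
\end{equation}
Choose indices $c\ne d$ with $|p_J'(v_{j_c})|\le|p_J'(v_{j_d})|$. The anchor of $D_J$ has three parts.

First go straight from $(G|_{D_J})^{-1}(e)$ to $p_J$. Along this segment $G=e+O(\delta^{1/2})\in W$.

Next, move $\xi_d$ to the endpoint of its interval at which $\omega=\delta/2$. Then move $\xi_c$ to the right until it reaches some $u_j$ with $T\mid j$. The other roots stay at zeros of $\omega$, and each factor $|p'(\xi_b)|$ changes by $O(T\delta)$. By \eqref{e:wave} and the choice of $c,d$, we have $S_0\ge-O(T\delta^2)>-\delta^{3/2}$ throughout. So $G$ stays in $W$.

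Finally, go straight to $(u-u_j)u^{n-2}(u+3)$, and from there straight to $e$. The first segment lies in $B\cap\{p(u_j)=0\}$ and the second in $B\cap W$. Thus $\varphi>0$ on both, and also on $A$. By compactness, for large $L$ the map $G$ sends $A$ and all these segments into $W$.
\end{proof}

\begin{lemma}\label{l:compose}
There is a network $G:\R^n\to\R^n$ with hidden widths $n_1,\dots,n_{\ell-1}$ and $(1-o(1))\Pi$ disjoint sheets. If $n\ge2$, all these sheets have anchors.
\end{lemma}

\begin{proof}
For $\ell=1$ take the identity, with the single sheet $B$. Suppose $G$ has been constructed, and let $A\subset W$ be the image under $G$ of the union of its anchors (empty if $n=1$). Choose $G'$ by Proposition \ref{p:fold}. The affine output map of $G$ can be absorbed into the hidden layer of $G'$. For sheets $D$ of $G$ and $D'$ of $G'$, the set $D\cap G^{-1}(D')$ is a sheet of $G'\circ G$. To anchor it, lift the anchor of $D'$ to $D$ and then follow the anchor of $D$. The second path is mapped into $W$ because $G'(A)\subset W$.
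\end{proof}

\subsection{Proofs of Theorems \ref{t:global} and \ref{t:local}}

Let $G$ be as in Lemma \ref{l:compose}. For a network $\Phi$ of architecture $(n,m;1)$, the composition $\Phi\circ G$ has architecture $(n,n_1,\dots,n_\ell;1)$. Let $F$ be any generic network with sufficiently close parameters. On each sheet $D$, the neurons of the first $\ell-1$ layers keep their signs. Identifying $D$ with $B$ by $G$, we see that $F|_D$ is a network with one hidden layer whose parameters are close to those of $\Phi$.

\begin{proof}[Proof of the lower bound in Theorem \ref{t:global}]
Take $\Phi=S_0$ with $N=m-n$. The properties of the vertices in Proposition \ref{p:critical} persist under small perturbations. So for each $i$, every sheet contains at least $(1-o(1))2^{-n}\binom nim^n/n!$ critical vertices of $F$ of index $i$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{t:local}]
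Let $k=\lfloor n/2\rfloor\ge1$. Begin with the signed $2k$--polytope of Lemma \ref{l:cyclic}. If $n$ is odd, take its product with an interval. Truncate a vertex, then a new vertex lying on fewer negative facets, and so on. The $(k+1)$st truncation creates a facet disjoint from all negative facets. Declare all new facets positive. The nerve $\Delta_-$ has not changed, because nonempty intersections of negative facets have positive dimension.

Send the last facet to infinity. We obtain a simple polyhedron $P$ whose negative facets are bounded and whose recession cone is $n$--dimensional. For a suitable $r=m/2-O(1)$ it has at most $m$ facets.

Let $A$ be the image under $G$ of the union of the anchors. It is a compact subset of $\{x_1>0\}$, so after a linear transformation of $P$ it lies in the interior of the recession cone. After translating and shrinking $P$, we may also assume that $0\in\Int P$, that the negative facets lie in $\Int B$, and that $P$ is in general position with respect to $B$. Then $A\subset\Int P$. Declaring the facets of $B$ positive makes $Q=P\cap B$ a signed polytope, and Proposition \ref{p:polytope} gives
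\[
\dim H_c^{n-k}(Q^\circ)=\binom rk.
\]

Write $P=\{z_j\le0\text{ for all }j\}$ and let $\Phi=\sum\pm z_j^+$, with signs given by the labels. Give any unused neurons the constant node map $-1$. The node maps of the last hidden layer of $F$ are negative along all anchors. The anchors all end at $e$, so they lie in one $n$--dimensional flat component $K$, and $K\subseteq h^{-1}(0)$ by (G2). For each sheet $D$, the set $h^{-1}(0)\cap D$ is a small perturbation of $Q$. It is convex and contains the initial point of an anchor, so it equals $K\cap D$.

The sets $V_D=K^\circ\cap\Int D$ are thus disjoint open subsets of $K^\circ$, each homeomorphic to $Q^\circ$. Let $N_D$ be the part of $V_D$ on the negative facets. It is closed in $K^\circ$, because these facets are compact subsets of $\Int D$. The complement $V_D\setminus N_D$ is an open convex set in $\R^n$, so its $H_c^{n-k}$ vanishes. Hence the restriction $H_c^{n-k}(V_D)\to H_c^{n-k}(N_D)$ is injective. The direct sum of these restrictions factors as
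\[
\bigoplus_DH_c^{n-k}(V_D)\longrightarrow H_c^{n-k}(K^\circ)\longrightarrow\bigoplus_DH_c^{n-k}(N_D),
\]
so the first arrow is injective. Since $K$ has no normal neurons, \eqref{e:bott} holds with $d=n$ and $\kappa=0$. Therefore
\[
\lambda_k(K)\ge(1-o(1))\,\Pi\binom rk=(1-o(1))\,\Pi\,\frac{(m/2)^k}{k!}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{BK} A. Bj\"orner and G. Kalai. An extended Euler-Poincar\'e theorem. \emph{Acta Math.}, 161:279--303, 1988.

\bibitem{BM} R. Brooks and M. Masden. Combinatorial regularity for relatively perfect discrete Morse gradient vector fields of ReLU neural networks. Preprint, 2024.

\bibitem{DY} P. Dai and L. Yu. On simplicial complexes with extremal total Betti number and total bigraded Betti number. arXiv:2407.19423, 2024.

\bibitem{Dold} A. Dold. \emph{Lectures on algebraic topology}. Springer, second edition, 1980.

\bibitem{EP} H. Edelsbrunner and J. Pach. Maximum Betti numbers of \v Cech complexes. arXiv:2310.14801, 2023.

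\bibitem{EG} E. Ergen and M. Grillo. Topological expressivity of ReLU neural networks. In \emph{Conference on Learning Theory}, 2024. arXiv:2310.11130.

\bibitem{GL} J. E. Grigsby and K. Lindsey. On transversality of bent hyperplane arrangements and the topological expressiveness of ReLU neural networks. \emph{SIAM J. Appl. Algebra Geom.}, 6, 2022. arXiv:2008.09052.

\bibitem{GLM} J. E. Grigsby, K. Lindsey, and M. Masden. Local and global topological complexity measures of ReLU neural network functions. arXiv:2204.06062, 2022.

\bibitem{HR} B. Hanin and D. Rolnick. Deep ReLU networks have surprisingly few activation patterns. arXiv:1906.00904, 2019.

\bibitem{Masden} M. Masden. Algorithmic determination of the combinatorial structure of the linear regions of ReLU neural networks. arXiv:2207.07696, 2022.

\bibitem{McMullen} P. McMullen. The maximum numbers of faces of a convex polytope. \emph{Mathematika}, 17:179--184, 1970.

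\bibitem{MPCB} G. Mont\'ufar, R. Pascanu, K. Cho, and Y. Bengio. On the number of linear regions of deep neural networks. In \emph{Advances in Neural Information Processing Systems 27}, 2014.

\bibitem{Links} \emph{Of links and rings}. arXiv:2612.37506, 2026.

\bibitem{Spreer} J. Spreer. Normal surfaces as combinatorial slicings. \emph{Discrete Math.}, 311:1295--1309, 2011.

\bibitem{Ziegler} G. M. Ziegler. \emph{Lectures on polytopes}, volume 152 of \emph{Graduate Texts in Mathematics}. Springer, 1995.

\end{thebibliography}

\end{document}
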